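\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\F{\mathbb F}\def\G{\mathbb G}\def\X{\mathcal X}\def\Ec{\mathcal E}
\def\d{\mathrm d}\def\FB{\mathrm{FB}}\def\one{\mathbf 1}

\title{Confidential pollution regulation in a transmission network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system operator dispatches electricity generators and pays them according to a noisy public measure of pollution, without observing their abatement efforts. The standard continuous-time model makes all orders and contracts public. We optimise over all mechanisms with confidential orders, assuming exponential utility, unlimited liability, smooth and strongly convex effort costs, commitment, and no collusion. For every network and horizon we determine the value of the operator up to an explicit additive term, logarithmic in the horizon. The answer is a Hamilton--Jacobi--Bellman equation in which the incentives of a producer carry no risk premium below a threshold. This threshold is proportional to the emissions that the rest of the network can remove without his knowledge. With a constant price of pollution and a unique first-best allocation, the cost of moral hazard converges to an explicit constant if the first-best incentives are below their thresholds, and grows linearly if one of them is above. In the boundary case, under a non-degeneracy condition, it is logarithmic. For sufficiently many identical producers with quadratic costs, spare abatement capacity, a fixed dispatch and a common sensor, the total cost of moral hazard is bounded in both their number and the horizon. Under the best public contract it is proportional to the product of the two.
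\end{abstract}

\section{Introduction}

A regulator can often measure the pollution in a region without being able to attribute it to its sources. The classical remedy, due to Holmstr\"om \cite{H82} and Segerson \cite{Se}, is to make every polluter answer for the total. When firms are risk averse this is expensive, since each of them must be compensated for bearing all the noise in the measurement.

Hern\'andez Santib\'a\~nez, Jofr\'e and Possama\"i \cite{HJP} solved this problem for an independent system operator (ISO) who also dispatches $N$ producers on a transmission network. In their solution, a producer who is charged $z$ per unit of pollution receives the risk premium $\frac12\rho\sigma^2z^2$ per unit of time. Here $\rho$ is his risk aversion and $\sigma$ is the volatility of the measurement. In a stationary environment, the cost of moral hazard over a horizon $T$ is thus of order $NT$.

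Their model has an unusual feature. Through the dispatch and the other contracts, the ISO controls the background against which each producer is measured. This is of no use when all orders are public, because the producer can subtract the background. But an order sent to one plant need not be shown to the others. We ask how cheaply pollution can be regulated when the ISO may use any confidential mechanism.

We work with exponential utility and unlimited liability, as in \cite{HJP}, and with smooth, strongly convex effort costs. Call the \emph{slack} $S$ of a producer the amount by which the emission rate can be lowered without changing the orders that he sees. Our main result, Theorem \ref{th:main}, replaces the risk premium by
\begin{equation}\label{eq:intro}
\frac{\rho\sigma^2}{2}\Big(z-\frac{S}{\rho\sigma^2}\Big)_+^2 ,
\end{equation}
where $S$ is averaged over what the producer does not see. No mechanism does better than the control problem with this premium. Explicit mechanisms, in which obedience is an exact Nash equilibrium, achieve its value up to $O(\log T)$. The result holds for every network and for several sensors, so it also covers individual measurements with correlated noise.

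The mechanism is a rare secret clean-up. With small probability the ISO picks a producer, makes the rest of the network as clean as possible, and puts him on a steeper contract without telling him. If pollution then looks normal, he concludes that a clean-up is very unlikely. But if one is under way, normal pollution means that he is being heavily fined, and his marginal utility is very high. For the right slope the two effects cancel exactly. A single threat, paid for once, then provides incentives over the whole horizon.

When pollution has a constant price and the first-best allocation is unique, Theorem \ref{th:long} identifies three regimes. The cost of moral hazard has an explicit finite limit, is logarithmic (under a non-degeneracy condition), or is linear in $T$. In particular, the logarithm in the main theorem cannot be removed. In the symmetric quadratic example of Section \ref{sec:ex}, confidentiality reduces the total cost of moral hazard from order $NT$ to order one when $N$ is large. There, one public sensor for total emissions is far better than $N$ independent public sensors, one per plant, of the same precision.

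\medskip
\textbf{Related literature.} The premium $\frac12\rho\sigma^2z^2$ goes back to Holmstr\"om and Milgrom \cite{HM}. The dynamic programming approach of Cvitani\'c, Possama\"i and Touzi \cite{CPT} has a counterpart for several agents, developed by \'Elie and Possama\"i \cite{EP} and Hern\'andez Santib\'a\~nez \cite{HS}. Recent applications to energy and climate include \cite{AKT,BPT}. In this approach the agents share the information on which contracts are written. The closest work, and the source of our model, is \cite{HJP}.

Mechanisms with confidential recommendations are due to Myerson \cite{My}. The idea of letting one agent take a rare unusual action in order to discipline another appears in Legros and Matthews \cite{LM}, Rahman and Obara \cite{RO} and Rahman \cite{R12}. Rahman \cite{R14} uses mediation to sustain collusion in an oligopoly with frequent actions. These works are mainly concerned with detecting and attributing deviations, whereas we compute the least risk premium. Abreu, Milgrom and Pearce \cite{AMP} and Fuchs \cite{Fu} showed that withholding signals allows a punishment to be reused. In our model the signal is public at all times. Punishments on unlikely events go back to Mirrlees \cite{Mi}, but here they do not in general approach the first best. Our lower bound adapts the duality between relative entropy and growth-optimal betting that originates with Kelly \cite{Ke}. To our knowledge, neither \eqref{eq:intro} nor the matching mechanism has appeared before.

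\medskip
Section \ref{sec:model} contains the model and the main theorem. Section \ref{sec:long} treats a constant price of pollution. The proofs are in the appendices.

\medskip
\textbf{Notations:} We write $u_+=\max(u,0)$, and $\Ec$ for the stochastic exponential at time $T$. For a probability measure $\nu$, the expectation is $\nu[\,\cdot\,]$ and the conditional expectation given a map $m$ is $\nu[\,\cdot\,|m]$. Filtrations are augmented in the usual way. The constant $C$ may change from line to line.

\section{The model}\label{sec:model}

{\bf $\bullet$ The network.} Each node $i\in\{1,\dots,N\}$ has a producer, a demand $D_i$ and a set $K_i$ of incident lines. As in \cite{HJP}, the set $\hat P$ of feasible plans consists of the productions $q^i\in[0,Q^i]$ and the flows $\phi^e\in[\underline\phi^e,\overline\phi^e]$ such that
\[
D_i=q^i+\sum_{e\in K_i}\Big(\mathrm{sgn}(e,i)\phi^e-\frac{r_e}{2}(\phi^e)^2\Big),\qquad i\in\{1,\dots,N\}.
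\]
Here $r_e$ is the resistance of line $e$ and $\mathrm{sgn}(e,i)=\pm1$ is its orientation. We assume that $\hat P$ is non-empty, and we only use that it is compact.

\medskip
{\bf $\bullet$ Pollution.} Producer $i$ chooses an effort $a^i\in[0,A_i]$, where $0<A_i\le1$. He bears the cost $h_i(a^i)+c_i(q^i)$ and emits at the rate $(1-a^i)p_i(q^i)$. A \emph{configuration} is a point $x=(q,\phi,a)$ of $\X:=\hat P\times\prod_i[0,A_i]$. There are $d$ sensors, and the footprint of producer $i$ on them is a unit vector $g_i\in\R^d$. Their readings follow
\begin{equation}\label{eq:L}
L_t=L_0+\int_0^tb(x_s)\d s+\sigma B_t,\qquad b(x):=\sum_{i=1}^N(1-a^i)p_i(q^i)g_i,
\end{equation}
where $B$ is a $d$-dimensional Brownian motion and $\sigma>0$. Any non-degenerate noise covariance reduces to this form by a linear change of coordinates and a rescaling of the $p_i$. The damage is
\[
\Phi(L):=\int_0^T\Lambda(L_t)\d t+\alpha\cdot L_T,\qquad\alpha\in\R^d .
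\]
The setting of \cite{HJP} is $d=1$, $g_i=1$, $\alpha=0$.

\medskip
{\bf $\bullet$ Information.} Everybody observes $L$. Producer $i$ also observes a part $o_i(q,\phi)$ of the plan, which the ISO cannot hide. This may be his own production, his production and the adjacent flows, or the whole plan. Since he also knows the effort asked of him, he always sees
\[
m_i(x):=\big(o_i(q,\phi),a^i\big).
\]

\begin{assumption}\label{ass}
The functions $c_i$ and $p_i$ are continuous and non-negative. Each $h_i$ is continuously differentiable, non-decreasing and strongly convex on $[0,A_i]$. Each $o_i$ is a continuous map into a Euclidean space and has $q^i$ as one of its coordinates. The function $\Lambda$ is continuous with polynomial growth.
\end{assumption}

This assumption is in force throughout.

\subsection{Mechanisms and the problem of the ISO}

Producers have the utility $u\mapsto-\mathrm e^{-\rho u}$, with $\rho>0$, and reservation utilities $-\mathrm e^{-\rho y_i}$. Put $\bar y:=\sum_iy_i$.

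\begin{definition}
A \emph{mechanism} consists of
\begin{itemize}
\item a filtered probability space $(\Omega,\mathcal F,\F,\P)$ with an $\F$-Brownian motion $B$ and an $\F$-progressive $\X$-valued process $x=(q,\phi,a)$, which define $L$ by \eqref{eq:L};
\item for each $i$, a filtration $\G^i\subset\F$ for which $L$ and $m_i(x)$ are progressive;
\item integrable $\mathcal F_T$-measurable remunerations $\xi^i$, with $\E[\mathrm e^{-r\rho\xi^i}]<\infty$ for some $r>1$.
\end{itemize}
It is \emph{public} if $\G^i=\F$ for all $i$.
\end{definition}

The filtration $\G^i$ is the information of producer $i$. The definition allows secret randomisation and private messages at any time, depending on the past in any way. As usual, a deviation acts by a change of measure. If producer $i$ uses a $\G^i$-progressive $[0,A_i]$-valued effort $\hat a$, his utility is
\begin{equation}\label{eq:U}
U_i(\hat a):=-\E\bigg[\Ec\Big(\int\beta g_i\cdot\d B\Big)\exp\Big(-\rho\xi^i+\rho\int_0^T\big(h_i(\hat a_t)+c_i(q^i_t)\big)\d t\Big)\bigg],\qquad
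\beta:=\frac{(a^i-\hat a)p_i(q^i)}{\sigma}.
\end{equation}
A mechanism is \emph{admissible} if $U_i(a^i)\ge U_i(\hat a)$ and $U_i(a^i)\ge-\mathrm e^{-\rho y_i}$ for all $i$ and $\hat a$. The value of the ISO is
\begin{equation}\label{eq:V}
V:=\inf\ \E\bigg[\Phi(L)+\sum_{i=1}^N\Big(\int_0^Tc_i(q_t^i)\d t+\xi^i\Big)\bigg],
\end{equation}
where the infimum is over all admissible mechanisms. As in \cite{HJP}, production costs count once as a social cost and once through the remunerations. We therefore set
\[
f(x):=\sum_{i=1}^N\big(h_i(a^i)+2c_i(q^i)\big).
\]

\subsection{The value of the ISO}

The smallest charge on pollution that induces the effort $a^i$ is
\[
z_i(x):=\frac{h_i'(a^i)}{p_i(q^i)}\in(0,\infty]\quad\text{if }a^i>0,\qquad z_i(x):=0\quad\text{if }a^i=0 .
\]
It is a function of $m_i(x)$. The \emph{slack} of producer $i$ is
\[
S_i(x):=g_i\cdot b(x)-\underline b_i(m_i(x)),\qquad\text{where}\quad
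\underline b_i(m):=\min\{g_i\cdot b(x'):x'\in\X,\ m_i(x')=m\}.
\]
The functions $z_i$ and $\underline b_i$ are lower semicontinuous. Hence $S_i$ is upper semicontinuous. It is also non-negative and bounded, and we put $\bar S:=\max_i\sup_{\X}S_i$.

For $\lambda\in[0,1]^N$, a probability measure $\nu$ on $\X$, and $\pi\in\R^d$, define
\begin{gather*}
R_\lambda(\nu):=\frac{\rho\sigma^2}{2}\sum_{i=1}^N\nu\bigg[\Big(z_i-\lambda_i\frac{\nu[S_i|m_i]}{\rho\sigma^2}\Big)_+^2\bigg],\\
H_\lambda(\pi):=\inf_\nu\big\{\nu[\pi\cdot b+f]+R_\lambda(\nu)\big\},\qquad
H_{\FB}(\pi):=\min_{x\in\X}\{\pi\cdot b(x)+f(x)\}.
\end{gather*}
These Hamiltonians are finite and Lipschitz. Let $H$ be one of them, and let $\mathbb W$ be the law under which $(L-L_0)/\sigma$ is a Brownian motion. By \cite{PP}, the equation
\begin{equation}\label{eq:bsde}
Y_t=\Phi(L)+\int_t^TH(\pi_s)\d s-\int_t^T\pi_s\cdot\d L_s
\end{equation}
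has a unique square-integrable solution under $\mathbb W$, adapted to $L$. We denote the number $\bar y+Y_0$ by $V_\lambda$ when $H=H_\lambda$, and by $V_{\FB}$ when $H=H_{\FB}$. The subscripts $0$ and $1$ stand for $\lambda=(0,\dots,0)$ and $\lambda=(1,\dots,1)$.

By the nonlinear Feynman--Kac formula \cite{PR}, $Y_0=v(0,L_0)$, where $v$ is the viscosity solution with polynomial growth of
\[
v_t+\tfrac12\sigma^2\,\mathrm{Tr}(v_{\ell\ell})+H(v_\ell)+\Lambda(\ell)=0,\qquad v(T,\ell)=\alpha\cdot\ell .
\]
The number $V_{\FB}$ is the first-best value, obtained when efforts are contractible. In the setting of \cite{HJP}, the equation with $H=H_0$ is the one derived there.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, and let $T>0$.

\smallskip
$(i)$ The infimum in \eqref{eq:V} over admissible public mechanisms is $V_0$.

\smallskip
$(ii)$ For every $\lambda\in[0,1)^N$,
\begin{equation}\label{eq:sandwich}
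V_1\le V\le V_\lambda+\frac1\rho\sum_{i=1}^N\log\frac1{1-\lambda_i}.
\end{equation}

$(iii)$ With $\omega:=\frac\rho N(V_1-V_{\FB})+\frac{\bar S^2T}{2\sigma^2}$,
\[
0\le V-V_1\le\frac N\rho\big(1+\log(1+\omega)\big).
\]
In particular, $V=V_1+O(\log T)$ as $T\to\infty$ with the other data fixed.
\end{theorem}

\begin{corollary}\label{cor}
$(i)$ If $N=1$, or if the footprints $g_i$ are pairwise orthogonal, then $V=V_0$.

\smallskip
$(ii)$ Suppose that an optimal public mechanism has a configuration process $x$ which is progressive for the filtration of $L$. If $\rho\,\E\int_0^Tz_i(x_t)S_i(x_t)\d t>1$ for some $i$, then $V<V_0$.
\end{corollary}

With a single sensor and $g_i=1$ we have $S_i(x)\ge\sum_{j\ne i}(A_j-a^j)p_j(q^j)$. Confidential contracts can therefore help even if the whole dispatch is public. Hiding the dispatch can only enlarge the slack, by an amount that depends on the capacities and losses of the lines.

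\begin{remark}
The ISO must be able to commit to a secret lottery, and producers do not share their orders. The ISO recommends an equilibrium, and we do not claim that it is the only one. Part $(i)$ of the theorem uses the same convention, so the gain over $V_0$ comes from confidentiality alone.
\end{remark}

\section{A constant price of pollution}\label{sec:long}

\subsection{Three regimes}

In this section $\Lambda=0$. Then \eqref{eq:bsde} is solved by $\pi\equiv\alpha$, so that
\[
V_\lambda=\bar y+\alpha\cdot L_0+TH_\lambda(\alpha),
\]
and similarly for $V_{\FB}$. We write $\delta(x):=\alpha\cdot b(x)+f(x)-H_{\FB}(\alpha)\ge0$ for the efficiency loss of a configuration.

\begin{theorem}\label{th:long}
Let Assumption \ref{ass} hold with $\Lambda=0$, and suppose that $\delta$ vanishes at a single point $x^\star$. Let $\mathcal I$ be the set of producers with positive effort at $x^\star$. Put $z_i^\star:=z_i(x^\star)$ and $S_i^\star:=S_i(x^\star)$.

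\smallskip
$(i)$ If $\rho\sigma^2z_i^\star<S_i^\star$ for all $i\in\mathcal I$, then
\[
\sup_{T>0}\,(V-V_{\FB})=\lim_{T\to\infty}(V-V_{\FB})=\frac1\rho\sum_{i\in\mathcal I}\log\frac{S_i^\star}{S_i^\star-\rho\sigma^2z_i^\star}.
\]

$(ii)$ Suppose that $\rho\sigma^2z_i^\star\le S_i^\star$ for all $i\in\mathcal I$, with equality for exactly $n\ge1$ of them. Suppose also that these $n$ producers satisfy
\begin{equation}\label{eq:growth}
(S_i(x)-S_i^\star)^2+(z_i^\star-z_i(x))_+^2\le C\delta(x),\qquad x\in\X .
\end{equation}
Then $V-V_{\FB}=\frac{n}{2\rho}\log T+O(1)$ as $T\to\infty$.

\smallskip
$(iii)$ If $\rho\sigma^2z_i^\star>S_i^\star$ for some $i\in\mathcal I$, then $H_1(\alpha)>H_{\FB}(\alpha)$ and
\[
V-V_{\FB}=\big(H_1(\alpha)-H_{\FB}(\alpha)\big)T+O(\log T).
\]
\end{theorem}

\subsection{An example with explicit payments}\label{sec:ex}

Take one sensor with $g_i=1$, and $N\ge2$ identical producers. Let $\hat P$ be a single plan, with $p_i(q^i)=p>0$. Let $h_i(a)=ha^2/2$ on $[0,A]$, and let $\alpha>0$ satisfy $a^\star:=\alpha p/h<A$. The first-best effort is $a^\star$, the corresponding charge is $\alpha$, and the slack is
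\[
S:=(N-1)\,p\,(A-a^\star).
\]

\begin{proposition}\label{prop:ex}
In this example,
\[
V_0-V_{\FB}=NT\,\frac{\rho\sigma^2\alpha^2p^2}{2(p^2+\rho\sigma^2h)},\qquad
V_1-V_{\FB}=NT\,\frac{h\,(\rho\sigma^2\alpha-S)_+^2}{2\rho\sigma^2h+2\big(\rho\sigma^2h/p+(N-1)p\big)^2}.
\]
If $S=\rho\sigma^2\alpha$, then $V-V_{\FB}=\frac N{2\rho}\log T+O(1)$. If $S>\rho\sigma^2\alpha$, then
\[
\sup_{T>0}\,(V-V_{\FB})=\frac N\rho\log\frac S{S-\rho\sigma^2\alpha}\ \xrightarrow[N\to\infty]{}\ \frac{\sigma^2\alpha}{p(A-a^\star)}.
\]
\end{proposition}

Suppose instead that each plant has its own independent sensor, with volatility $\sigma$ and price $\alpha$. The value $V_0$ is unchanged, and Corollary \ref{cor} shows that no mechanism improves on it.

When $S>\rho\sigma^2\alpha$, the mechanism of Appendix \ref{app:upper} is simple. Fix a small $\eta>0$, and put
\[
\lambda:=\frac{\rho\sigma^2\alpha}{S},\qquad\bar\eta:=\frac{\eta}{1-(N-1)\eta},\qquad\xi_0^i:=y_i+T\big(h_i(a^\star)+c_i(q^i)\big).
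\]
With probability $1-N\eta$, everyone is asked for $a^\star$ and receives the \emph{fixed} payment $\xi_0^i+\frac1\rho\log\frac{1-\bar\eta}{1-\lambda}$. With probability $\eta$, producer $i$ is the target of a clean-up. The others then receive linear contracts that induce the effort $A$. The target is still asked for $a^\star$, and he is paid
\[
\xi^i=\xi_0^i-\frac1\rho\log\frac\lambda{\bar\eta}-\frac S{\rho\sigma^2}\Big(L_T-L_0-\big(b(x^\star)-\tfrac S2\big)T\Big).
\]
The incentive comes from a fine of order $T$ on an event whose probability is exponentially small in $T$. The mechanism thus relies on expected utility and on the absence of a fixed liability limit.

\appendix

\section{The auxiliary control problems}

Suppose that, on some filtered space, $\d L_t=b_t\d t+\sigma\d B_t$ with $|b_t|\le\max_\X|b|$. By Girsanov's theorem, the law of $L$ has a density with respect to $\mathbb W$. This density is bounded in $L^2(\mathbb W)$, uniformly over such drifts. Hence every progressive functional $\pi$ of $L$ satisfies
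\begin{equation}\label{eq:L2}
\E\Big[\Big(\int_0^T|\pi_t|^2\d t\Big)^{1/2}\Big]\le C\|\pi\|,\qquad\|\pi\|^2:=\E^{\mathbb W}\int_0^T|\pi_t|^2\d t .
\end{equation}
For the solution of \eqref{eq:bsde}, the process $\int\pi\cdot\d B$ is therefore a martingale, and
\begin{equation}\label{eq:verif}
\E[\Phi(L)]=Y_0+\E\int_0^T\big(\pi_t\cdot b_t-H(\pi_t)\big)\d t .
\end{equation}

Call a probability measure on $\X$ \emph{bounded} if all the $z_i$ are essentially bounded under it. A \emph{simple control} $(\nu_t)$ takes finitely many values, all of them bounded measures. It is constant on the intervals $[t_l,t_{l+1})$ of a deterministic grid, where it is a Borel function of $(L_s)_{s\le t_l}$. Let $\E^\nu$ be the expectation under which $L$ has drift $\nu_t[b]$, and set
\[
J_\lambda(\nu):=\bar y+\E^\nu\Big[\Phi(L)+\int_0^T\big(\nu_t[f]+R_\lambda(\nu_t)\big)\d t\Big].
\]

\begin{lemma}\label{lem:simple}
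$V_\lambda$ is the infimum of $J_\lambda$ over simple controls. For $\lambda=0$, simple controls whose values are Dirac masses suffice.
\end{lemma}

\begin{proof}
We first check that bounded measures suffice in the definition of $H_\lambda$. Let $R_\lambda(\nu)<\infty$. Let $\nu^n$ be the image of $\nu$ under the map which, for each $j$, replaces $a^j$ by $0$ when $z_j>n$. Where this happens, $p_j\le h_j'(A_j)/n$. So $b$ and the $S_i$ change by $O(1/n)$, and $f$ does not increase.

The event $\{0<z_i\le n\}$ is determined by $m_i$, and $m_i$ is unchanged on it. Outside this event the new effort $a^i$ is zero, and so is the $i$-th integrand of $R_\lambda(\nu^n)$. Hence $\limsup_nR_\lambda(\nu^n)\le R_\lambda(\nu)$, as required. Since $R_0$ is linear in $\nu$, bounded Dirac masses suffice for $H_0$.

Identity \eqref{eq:verif} with $H=H_\lambda$ gives
\[
J_\lambda(\nu)-V_\lambda=\E^\nu\int_0^T\big(\nu_t[\pi_t\cdot b+f]+R_\lambda(\nu_t)-H_\lambda(\pi_t)\big)\d t\ge0 .
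\]
Choose an adapted step process $\pi'$ with finitely many values and $\|\pi-\pi'\|\le\varepsilon$. For each of its values choose a bounded measure that is $\varepsilon$-optimal for $H_\lambda$. For the resulting simple control, the integrand above is at most $\varepsilon+C|\pi_t-\pi'_t|$. We conclude by \eqref{eq:L2}.
\end{proof}

\section{A lower bound for all mechanisms}\label{app:lower}

Fix an admissible mechanism. Define $\hat y_i\ge y_i$ by $U_i(a^i)=-\mathrm e^{-\rho\hat y_i}$, and define $G^i>0$ by
\begin{equation}\label{eq:G}
\xi^i=\hat y_i+\int_0^T\big(h_i(a^i_t)+c_i(q^i_t)\big)\d t-\frac1\rho\log G^i .
\end{equation}
Then $\E[G^i]=1$, and $G^i\in L^r$ for some $r>1$. By Jensen's inequality, $\Pi_i:=-\E[\log G^i]\ge0$. The cost of the mechanism to the ISO is
\begin{equation}\label{eq:cost}
\sum_{i=1}^N\hat y_i+\E\Big[\Phi(L)+\int_0^Tf(x_t)\d t\Big]+\frac1\rho\sum_{i=1}^N\Pi_i .
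\end{equation}
Whenever a producer $i$ is fixed, we write $\zeta_t:=\rho\sigma z_i(x_t)$.

\begin{lemma}\label{lem:bet}
Fix $i$. Let $k\ge0$ be bounded and $\F$-progressive, and suppose that $X:=g_i\cdot B+\int_0^\cdot k_t\d t$ is $\G^i$-adapted. Let $\varepsilon$ and $u$ be bounded, non-negative and $\G^i$-progressive, with $u\le\zeta$, and with $\varepsilon=0$ on $\{a^i=0\}$. Put
\[
M_t:=\exp\Big(\int_0^t\varepsilon_s(u_s\d s-\d X_s)-\frac12\int_0^t\varepsilon_s^2\d s\Big).
\]
Then
\[
\Pi_i\ge\E\log\Big(M_T+\int_0^T\varepsilon_tk_tM_t\d t\Big).
\]
\end{lemma}

\begin{proof}
The set $\{a^i>0,\ p_i(q^i)=0\}$ is $\d t\otimes\P$-null. Otherwise, exerting no effort on it would be a profitable deviation.

The process $\psi:=\varepsilon M$ is $\G^i$-progressive, and its supremum has moments of all orders. Let
\[
\psi^n:=(\psi\wedge n)\one_{\{a^i\ge1/n,\ p_i(q^i)\ge1/n\}}.
\]
For small $s>0$, the effort $\hat a=a^i-s\sigma\psi^n/p_i(q^i)$, with $0/0:=0$, is a permitted deviation, and it has $\beta=s\psi^n$. We differentiate $U_i(\hat a)\le U_i(a^i)$ at $s=0$. The difference quotients of the factor multiplying $G^i$ are bounded in every $L^p$, so we may pass to the limit. This gives
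\[
\E\Big[G^i\Big(\int_0^T\psi^n_t\,g_i\cdot\d B_t-\int_0^T\psi^n_t\zeta_t\d t\Big)\Big]\ge0 .
\]
Replace $\zeta$ by the smaller process $u$, and let $n\to\infty$. By the H\"older and Burkholder--Davis--Gundy inequalities, $\E[G^iF]\le1$, where
\[
F:=1+\int_0^T\psi_t(u_t\d t-g_i\cdot\d B_t).
\]
Since $\d M_t=\psi_t(u_t\d t-\d X_t)$, we have $F=M_T+\int_0^T\varepsilon_tk_tM_t\d t>0$. Jensen's inequality gives $\E\log(G^iF)\le0$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:lower}
Every admissible mechanism costs at least $V_1$. If it is public, then $\Pi_i\ge\frac12\E\int_0^T\zeta_t^2\d t$ for each $i$, and it costs at least $V_0$.
\end{proposition}

\begin{proof}
Fix $i$ and take $k_t:=S_i(x_t)/\sigma$. Then
\begin{equation}\label{eq:X}
\sigma X_t=g_i\cdot(L_t-L_0)-\int_0^t\underline b_i(m_i(x_s))\d s ,
\end{equation}
so $X$ is $\G^i$-adapted.

Work on $[0,T]\times\Omega$ with the probability $\d t\otimes\P/T$. Let $\mathcal L$ be the progressive $\sigma$-field of the filtration of $L$, and let $\nu_t$ be a regular conditional law of $x_t$ given $\mathcal L$. Let $\hat k\ge0$ be the conditional expectation of $k$ given $\mathcal L$ and the map $(t,\omega)\mapsto m_i(x_t(\omega))$. The process $\hat k$ is $\G^i$-progressive, and it is a version of $\nu_t[S_i|m_i](x_t)/\sigma$.

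Apply Lemma \ref{lem:bet} with $u=\zeta\wedge n$ and $\varepsilon=(u-\hat k)_+$. We obtain
\[
\Pi_i\ge\E\log M_T=\E\int_0^T\Big(\varepsilon_t(u_t-k_t)-\frac{\varepsilon_t^2}2\Big)\d t=\frac12\E\int_0^T(u_t-\hat k_t)_+^2\d t .
\]
Letting $n\to\infty$ and summing over $i$ gives $\frac1\rho\sum_i\Pi_i\ge\E\int_0^TR_1(\nu_t)\d t$. Now use \eqref{eq:cost}, and \eqref{eq:verif} with $H=H_1$. Since $\pi$ is $\mathcal L$-measurable, the cost is at least
\[
V_1+\E\int_0^T\big(\nu_t[\pi_t\cdot b+f]+R_1(\nu_t)-H_1(\pi_t)\big)\d t\ge V_1 .
\]
If the mechanism is public, we may take $k=0$ and $\varepsilon=u=\zeta\wedge n$. The same argument then applies with $R_0$ and $H_0$.
\end{proof}

\section{Secret clean-ups}\label{app:upper}

We use remunerations of the form \eqref{eq:G}, with $\hat y_i=y_i$ and
\[
G^i=G_0\,\Ec\Big(\int\Gamma\cdot\d B\Big).
\]
Here $\Gamma$ is bounded, and $G_0$ is $\mathcal F_0$-measurable with finitely many values, all positive. The integrability conditions then hold. By \eqref{eq:U},
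\begin{equation}\label{eq:dev}
-\mathrm e^{\rho y_i}U_i(\hat a)=\E\bigg[G_0\,\Ec\Big(\int(\Gamma+\beta g_i)\cdot\d B\Big)\exp\int_0^T\Big(\rho\big(h_i(\hat a_t)-h_i(a^i_t)\big)+\beta_t\,g_i\cdot\Gamma_t\Big)\d t\bigg].
\end{equation}
When $\zeta$ is finite, $\beta\zeta=\rho h_i'(a^i)(a^i-\hat a)\one_{\{a^i>0\}}$. Since $h_i$ is strongly convex, $h_i'(0)\ge0$ and $p_i$ is bounded on the feasible set, there is a constant $c>0$ such that
\begin{equation}\label{eq:convex}
\rho\big(h_i(\hat a_t)-h_i(a^i_t)\big)+\beta_t\zeta_t\ge c\beta_t^2 .
\end{equation}
The \emph{standard contract} is the choice $G_0=1$, $\Gamma=\zeta g_i$. For it, \eqref{eq:dev} is at least $1$, with equality at $\hat a=a^i$. This remains true conditionally on any event of $\mathcal F_0$.

\begin{proposition}\label{prop:upper}
For every simple control $\nu$ and every $\lambda\in(0,1)^N$,
\[
V\le J_\lambda(\nu)+\frac1\rho\sum_{i=1}^N\log\frac1{1-\lambda_i}.
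\]
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1/N)$, an integer $n$, and a grid $(t_l)$ of mesh $\tau$ that refines the grid of $\nu$.

\medskip
\emph{Step 1: the orders.} The minimum defining $\underline b_i$ is that of a continuous function over the fibres of a compact set. It therefore has a Borel minimiser $\chi_i(m)$, see \cite[Proposition 7.33]{BS}. For $j\ne i$ we may set $a^j=0$ in $\chi_i(m)$ whenever $p_j(q^j)=0$. Then $z_j(\chi_i(m))<\infty$ for $j\neq i$.

Let $\P^0$ be a probability under which $L$ has law $\mathbb W$. Suppose that it also carries a sequence of uniform variables and a variable $I\in\{0,\dots,N\}$, all independent of each other and of $L$, with $\P^0[I=i]=\eta$ for $i\ge1$.

At each time $t_l$ the ISO uses fresh uniform variables to draw a vector $\mathbf x=(x^0,\dots,x^N)$ of configurations, which it keeps on $[t_l,t_{l+1})$. First it draws $x^0$ from $\nu_{t_l}$. Then, for each $i\ge1$, it sets $x^i=\chi_i(m_i(x^0))$ with probability $w_i$, and $x^i=x^0$ otherwise. Here
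\[
w_i:=1\wedge\frac{\rho\sigma z_i(x^0)}{\lambda_i\hat k_i},\qquad\hat k_i:=\frac{\nu_{t_l}[S_i|m_i](x^0)}\sigma,
\]
except that $w_i:=0$ if $\hat k_i=0$ or if $z_j(\chi_i(m_i(x^0)))>n$ for some $j\ne i$. Thus $m_i(x^i)=m_i(x^0)$, and all the $z_j(x^i)$ are bounded.

The configuration actually ordered is $x_t:=x_t^I$. Let $\F$ be generated by $I$, $L$ and $\mathbf x$. Let $\P$ be the Girsanov transform of $\P^0$ under which $L$ has drift $b(x_t)$. This defines $B$.

Producer $i$ is told at time $0$ whether the event $E_i:=\{I\in\{0,i\}\}$ has occurred. Off $E_i$ he observes everything and receives the standard contract, so he obeys and gets his reservation utility. On $E_i$ he observes only $L$ and $m_i(x^0)$.

\medskip
\emph{Step 2: the remuneration on $E_i$.} Fix $i$, and write $\lambda$ for $\lambda_i$ and $g$ for $g_i$. On $E_i$ we have $\zeta=\rho\sigma z_i(x^0)$. Put
\[
k:=g\cdot\big(b(x^0)-b(x^i)\big)/\sigma .
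\]
Let $\mu_l$ be the conditional law under $\P^0$ of the $l$-th draw $\mathbf x$, given $(L_s)_{s\le t_l}$ and $m_i(x^0)$. For $t\in[t_l,t_{l+1})$ and $u\in\R^d$, define
\begin{equation}\label{eq:kappa}
\kappa_t(u):=\frac{\mu_l[k\,\ell_{t,u}]}{\mu_l[\ell_{t,u}]},\qquad
\ell_{t,u}:=\exp\Big(\frac{b(x^0)\cdot u}\sigma-\frac{|b(x^0)|^2}{2\sigma^2}(t-t_l)\Big).
\end{equation}
Then $\kappa_{t_l}(0)=w_i\hat k_i$. The derivatives of $\kappa$ in $(t,u)$ are covariances of bounded variables. So $\kappa$ is bounded and Lipschitz on each interval, with constants that depend only on $\max|b|/\sigma$.

On each interval we can therefore solve, path by path,
\[
\gamma_t=\zeta_t-\lambda\kappa_t(u_t),\qquad u_t=\frac{L_t-L_{t_l}}\sigma-g\int_{t_l}^t\gamma_s\d s .
\]
The solution $\gamma$ is bounded and adapted to $(L,m_i(x^0))$. With $\bar\eta:=\P[I=i|E_i]$, we set
\[
(G_0,\Gamma):=\begin{cases}
\Big(\dfrac{1-\lambda}{1-\bar\eta},\ \gamma g\Big)&\text{on }\{I=0\},\\[3mm]
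\Big(\dfrac\lambda{\bar\eta},\ \gamma g+\dfrac{b(x^0)-b(x^i)}\sigma\Big)&\text{on }\{I=i\}.
\end{cases}
\]
Since $\E[G^i|E_i]=1$, obedience gives exactly the reservation utility on $E_i$.

\medskip
\emph{Step 3: obedience on $E_i$.} Let $\hat a$ be a deviation. On $E_i$ it is adapted to $(L,m_i(x^0))$, and so is $\beta$. Let $\Q$ have density $G_0\Ec(\int(\Gamma+\beta g)\cdot\d B)$ with respect to $\P[\,\cdot\,|E_i]$. Then $\Q[I=i]=\lambda$. Under $\Q$, the drift of $L$ is
\[
b(x^I)+\sigma\Gamma+\sigma\beta g=b(x^0)+\sigma(\gamma+\beta)g
\]
\emph{for both values of $I$}. So the density of $\Q$ with respect to $\P^0$ is a function of $I$ times a function of $(L,\mathbf x)$. It follows that $I$ is independent of $(L,\mathbf x)$ under $\Q$.

We have $g\cdot\Gamma=\gamma+k\one_{\{I=i\}}$. By Jensen's inequality and this independence, the logarithm of the expectation in \eqref{eq:dev}, conditioned on $E_i$, is at least
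\begin{equation}\label{eq:jensen}
\E^\Q\int_0^T\Big(\rho\big(h_i(\hat a_t)-h_i(a_t^i)\big)+\beta_t(\gamma_t+\lambda k_t)\Big)\d t
\ \ge\ \E^\Q\int_0^T\Big(c\beta_t^2+\lambda\beta_t\big(k_t-\kappa_t(u_t)\big)\Big)\d t .
\end{equation}
The last inequality uses \eqref{eq:convex} and the definition of $\gamma$.

It remains to compute what the producer knows about $k_t$, for $t\in[t_l,t_{l+1})$. Under $\P^0$, given his observations up to $t$, the draws made so far are independent with laws $\mu_0,\dots,\mu_l$. The density of $\Q$ at time $t$ is a product with one factor for each draw, and $\gamma$ and $\beta$ are observed. Up to an observed multiple, the factor of the current draw is $\ell_{t,u}$ at $u=u_t-g\int_{t_l}^t\beta_s\d s$. Bayes' formula gives
\[
\E^\Q[k_t|\mathcal G^i_t]=\kappa_t\Big(u_t-g\int_{t_l}^t\beta_s\d s\Big).
\]
This differs from $\kappa_t(u_t)$ by at most $C\int_{t_l}^t|\beta_s|\d s$. By the Cauchy--Schwarz inequality on each interval, the right-hand side of \eqref{eq:jensen} is at least
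\[
(c-C\tau)\,\E^\Q\int_0^T\beta_t^2\d t .
\]
Hence no deviation is profitable if $\tau\le c/C$. The mechanism is thus admissible for all small $\tau$, whatever $\eta$ and $n$.

\medskip
\emph{Step 4: the cost.} We evaluate \eqref{eq:cost}, and first let $\eta\to0$. The processes $\Gamma$ are bounded, and $G_0\ge\lambda_i\wedge(1-\lambda_i)$. So the contribution of $\{I\ne0\}$ has a non-positive upper limit. The law of $(L,\mathbf x)$ given $I=0$ does not depend on $\eta$. We denote the corresponding expectation by $\E_0$. Then
\[
\E_0[-\log G^i]\le\log\frac1{1-\lambda_i}+\frac12\E_0\int_0^T\gamma_t^2\d t .
\]
Moreover $\E_0\int_0^Tf(x_t)\d t=\E_0\int_0^T\nu_t[f]\d t$.

Next let $\tau\to0$. By the Lipschitz property of $\kappa$,
\[
\big|\gamma_t-(\zeta_t-\lambda_iw_i\hat k_i)\big|\le C\big(|L_t-L_{t_l}|+\tau\big).
\]
Given $I=0$, the drift of $L$ in its own filtration is given by the Bayes formula \eqref{eq:kappa}, with $b(x^0)$ in place of $k$, with $\nu_{t_l}$ in place of $\mu_l$, and at $u=(L_t-L_{t_l})/\sigma$. It therefore differs from $\nu_t[b]$ by at most $C(|L_t-L_{t_l}|+\tau)$. So the relative entropy of the law of $L$ with respect to its law under the control $\nu$ is $O(\tau)$, and the laws converge in total variation. The variables $\Phi(L)$ are bounded in $L^2$. We obtain
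\[
V\le\bar y+\E^\nu\bigg[\Phi(L)+\int_0^T\nu_t\Big[f+\frac1{2\rho}\sum_{i=1}^N(\rho\sigma z_i-\lambda_iw_i\hat k_i)^2\Big]\d t\bigg]+\frac1\rho\sum_{i=1}^N\log\frac1{1-\lambda_i}.
\]
Finally, as $n\to\infty$, the quantity $\rho\sigma z_i-\lambda_iw_i\hat k_i$ converges boundedly to $(\rho\sigma z_i-\lambda_i\hat k_i)_+$. This gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
$(i)$ The lower bound is in Proposition \ref{prop:lower}. A simple control with Dirac values, together with the standard contracts, is an admissible public mechanism of cost $J_0(\nu)$. Lemma \ref{lem:simple} gives the upper bound.

\smallskip
$(ii)$ For $\lambda\in(0,1)^N$, combine Propositions \ref{prop:lower} and \ref{prop:upper} with Lemma \ref{lem:simple}. Since $V_\lambda$ is non-increasing in each $\lambda_i$, the bound extends to $[0,1)^N$.

\smallskip
$(iii)$ Give all the coordinates of $\lambda$ the same value $\theta\in(0,1)$. For $\zeta,k\ge0$, convexity of the square gives
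\[
(\zeta-\theta k)_+^2\le\big((\zeta-k)_++(1-\theta)k\big)^2\le\frac{(\zeta-k)_+^2}\theta+(1-\theta)k^2 .
\]
Thus $R_\lambda\le R_1/\theta+(1-\theta)N\bar S^2/(2\rho\sigma^2)$. By \eqref{eq:verif} with $H=H_{\FB}$, every simple control satisfies $\E^\nu\int_0^TR_1(\nu_t)\d t\le J_1(\nu)-V_{\FB}$. Taking a minimising sequence for $J_1$, we find
\[
V_\lambda\le V_1+\frac{1-\theta}\theta\Big(V_1-V_{\FB}+\frac{N\bar S^2T}{2\rho\sigma^2}\Big)=V_1+\frac N\rho\,\frac{1-\theta}\theta\,\omega .
\]
Use \eqref{eq:sandwich} with $\theta=\omega/(1+\omega)$, or with $\theta\downarrow0$ if $\omega=0$.

Finally, $b$ and $f$ are bounded, $\Lambda$ has polynomial growth, and zero effort carries no premium. So $\omega$ grows at most polynomially in $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
$(i)$ In both cases $g_i\cdot b(x)=(1-a^i)p_i(q^i)$ is a function of $m_i(x)$. So all the slacks vanish, and $V_1=V_0$. Apply \eqref{eq:sandwich} with $\lambda=0$.

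\smallskip
$(ii)$ By \eqref{eq:cost} and Proposition \ref{prop:lower},
\[
V_0\ge\bar y+\E\Big[\Phi(L)+\int_0^T\Big(f(x_t)+\frac{\rho\sigma^2}2\sum_jz_j(x_t)^2\Big)\d t\Big].
\]
Let $\lambda_i=\theta$, and $\lambda_j=0$ for $j\ne i$. Use \eqref{eq:verif} with $H=H_\lambda$, and bound $H_\lambda(\pi_t)$ by the Dirac mass at $x_t$. This gives
\[
V_\lambda\le V_0-\theta\,\E\int_0^Tz_i(x_t)S_i(x_t)\d t+O(\theta^2).
\]
The logarithmic term in \eqref{eq:sandwich} is $\theta/\rho+O(\theta^2)$. Hence $V<V_0$, by taking $\theta$ small.
\end{proof}

\section{Proofs for a constant price}

\begin{proof}[Proof of Theorem \ref{th:long}]
For $i\in\mathcal I$, the emission rate $p_i$ is positive at $x^\star$, since otherwise zero effort would be strictly better. So $z_i$ is finite and continuous at $x^\star$. By \eqref{eq:cost}, the cost of any admissible mechanism exceeds $V_{\FB}$ by at least
\begin{equation}\label{eq:excess}
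\E[\Delta]+\frac1\rho\sum_{i=1}^N\Pi_i,\qquad\text{where }\Delta:=\int_0^T\delta(x_t)\d t .
\end{equation}
For a fixed $i\in\mathcal I$, put $\zeta^\star:=\rho\sigma z_i^\star$ and $k^\star:=S_i^\star/\sigma$. Constants in this proof do not depend on $T$.

\medskip
\emph{Upper bounds in $(i)$ and $(ii)$.} Use \eqref{eq:sandwich}, and bound $H_\lambda(\alpha)$ by the Dirac mass at $x^\star$. Take $\lambda_i=0$ for $i\notin\mathcal I$. A producer $i\in\mathcal I$ then contributes
\[
\frac1\rho\Big(\log\frac1{1-\lambda_i}+\frac T2(\zeta^\star-\lambda_ik^\star)_+^2\Big)
\]
to the bound on $V-V_{\FB}$. If $\zeta^\star<k^\star$, take $\lambda_i=\zeta^\star/k^\star$. If $\zeta^\star=k^\star$ and $T\geq1$, take $\lambda_i=1-T^{-1/2}$.

\medskip
\emph{Lower bound in $(i)$.} For each $T\ge1$, take an admissible mechanism whose cost is within $1/T$ of $V$. By the upper bound and \eqref{eq:excess}, $\E[\Delta]\le C$. Fix $i\in\mathcal I$ and $s>0$, and let $T\ge s^2$. We apply Lemma \ref{lem:bet} with
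\[
u_t=\zeta_t\wedge\zeta^\star,\qquad\varepsilon_t=\frac{\one_{\{a_t^i>0,\ t\le s\sqrt T\}}}{\sqrt T},\qquad
k_t=\frac{g_i\cdot b(x_t)-\min\{\underline b_i(m_i(x_t)),\underline b_i(m_i(x^\star))\}}\sigma .
\]
As in \eqref{eq:X}, the process $X$ is $\G^i$-adapted. Put $\tilde k:=k\one_{\{a^i>0\}}$.

Both $u_t$ and $\tilde k_t$ are bounded functions of $x_t$. They are continuous at $x^\star$, because $\underline b_i$ is lower semicontinuous. The function $\delta$ is continuous on the compact set $\X$ and vanishes only at $x^\star$. So for every $\theta>0$ there is $C_\theta$ such that
\[
|u_t-\zeta^\star|+|\tilde k_t-k^\star|\le\theta+C_\theta\delta(x_t).
\]
Therefore $T^{-1/2}\int_0^{s\sqrt T}(|u_t-\zeta^\star|+|\tilde k_t-k^\star|)\d t\to0$ in $L^1$. Also $\int_0^T\varepsilon_t^2\d t\le s/\sqrt T$.

It follows that $M_{r\sqrt T}\to\mathrm e^{-(k^\star-\zeta^\star)r}$ in probability, uniformly in $r\in[0,s]$. Consequently
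\[
M_T+\int_0^T\varepsilon_tk_tM_t\d t\ \longrightarrow\ \mathrm e^{-(k^\star-\zeta^\star)s}+k^\star\int_0^s\mathrm e^{-(k^\star-\zeta^\star)r}\d r\qquad\text{in probability}.
\]
The logarithm of the left-hand side is at least $\log M_T$, which is bounded in $L^2$. So Fatou's lemma applies. Letting $s\to\infty$ afterwards gives
\[
\liminf_{T\to\infty}\Pi_i\ge\log\frac{k^\star}{k^\star-\zeta^\star}.
\]
Together with \eqref{eq:excess}, this proves $(i)$.

\medskip
\emph{Lower bound in $(ii)$.} Take any admissible mechanism, and let $i\in\mathcal I$ have $\zeta^\star=k^\star$. Apply Lemma \ref{lem:bet} with $k=S_i(x)/\sigma$, $u=\zeta\wedge\zeta^\star$ and $\varepsilon=T^{-1/2}\one_{\{a^i>0\}}$. Again put $\tilde k=k\one_{\{a^i>0\}}$.

By \eqref{eq:growth}, $\delta$ is bounded away from zero on $\{a^i=0\}$, and
\[
|u_t-\zeta^\star|^2+|\tilde k_t-\zeta^\star|^2\le C\delta(x_t).
\]
The Cauchy--Schwarz inequality then gives
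\[
\frac1{\sqrt T}\int_0^T|u_t-\tilde k_t|\d t\le C\sqrt\Delta,\qquad
\int_0^T\varepsilon_tk_t\d t\ge\big(\zeta^\star\sqrt T-C\sqrt\Delta\big)_+ .
\]
Since $\int_0^T\varepsilon_t^2\d t\le1$, the first bound and Doob's inequality yield $\E[\min_t\log M_t]\ge-C-C\sqrt{\E[\Delta]}$. Use the second bound together with $\log(1+(v-w)_+)\ge\log(1+v)-w$, valid for $v,w\ge0$. We obtain
\[
\Pi_i\ge\E\Big[\min_t\log M_t+\log\Big(1+\int_0^T\varepsilon_tk_t\d t\Big)\Big]\ge\frac12\log T-C-C\sqrt{\E[\Delta]}.
\]
The other $\Pi_j$ are non-negative, and $\E[\Delta]-C\sqrt{\E[\Delta]}$ is bounded below. So \eqref{eq:excess} is at least $\frac n{2\rho}\log T-C$.

\medskip
\emph{Proof of $(iii)$.} Suppose that $H_1(\alpha)=H_{\FB}(\alpha)$. Then there are measures $\nu_l$ with $\nu_l[\delta]\to0$ and $R_1(\nu_l)\to0$. The first limit forces $\nu_l$ to converge weakly to the Dirac mass at $x^\star$.

The function $\varphi:=z_i-S_i/(\rho\sigma^2)$ is lower semicontinuous, bounded below, and positive at $x^\star$. Hence $\liminf_l\nu_l[\varphi]>0$. But Jensen's inequality gives $R_1(\nu_l)\ge\frac12\rho\sigma^2\nu_l[\varphi]_+^2$, a contradiction. The expansion follows from Theorem \ref{th:main}$(iii)$.
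\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Here
\[
\delta(x)=\frac h2\sum_i(a^i-a^\star)^2,\qquad z_i(x)=\frac{ha^i}p,\qquad S_i(x)=p\sum_{j\ne i}(A-a^j).
\]
So $x^\star$ is unique and \eqref{eq:growth} holds. Since $z_i$ and $S_i$ are affine and $\delta$ is convex, Jensen's inequality and symmetry show that $H_0$ and $H_1$ may be computed with Dirac masses at equal efforts $a^\star-u$. Each producer then contributes
\[
\min_u\Big\{\frac h2u^2+\frac{(v-wu)_+^2}{2\rho\sigma^2}\Big\}=\frac{h\,v_+^2}{2(\rho\sigma^2h+w^2)}
\]
to the difference with $H_{\FB}(\alpha)$. For $H_0$ we have $v=\rho\sigma^2\alpha$ and $w=\rho\sigma^2h/p$. For $H_1$ we have $v=\rho\sigma^2\alpha-S$ and $w=\rho\sigma^2h/p+(N-1)p$. In both cases the minimiser lies in $[0,v_+/w]\subset[0,a^\star]$, so it is feasible. This gives the two formulas. The remaining statements follow from Theorem \ref{th:long}.
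\end{proof}

\end{document}
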